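# A Product Law for the K-User Fading Interference Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study $K$ source-destination pairs aided by one relay that knows all the messages. The relay has $M$ antennas and each destination has $N$. The channel gains are independent, i.i.d. in time, with bounded densities and finite variances, and are known non-causally at the relay and the destinations. For single-antenna sources and $M,N\ge2$, we show that every user can have one degree of freedom (DoF) if and only if $K\le MN$, and that the sources need no channel knowledge for this. For sources that have $T$ antennas and know the channel, the sum DoF is exactly $N(KT+M)/(T+N)$ under an explicit condition that holds for all large $K$. With single-antenna nodes this gives $(K+1)/2$ for every $K\ge3$, settling the case of even $K$. For single-antenna sources without channel knowledge and $M\le N$, the sum DoF $D$ satisfies $D(D-N)\le MNK\le D(D+MN)$. One relay antenna therefore raises the DoF of a single-antenna network with such sources from $1$ to within $1/2$ of $\sqrt{K+1/4}$.

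## I. Introduction

In the interference channel with a cognitive relay (IFC-CR), several sources send independent messages with the help of a node that knows all of them. For two users, Example I of Rini, Tuninetti and Devroye [1] shows that one relay signal can cancel the interference at both destinations at once. The authors ask how far this idea extends. We take up the question for $K$ users: how many users can one relay free from interference, and what is the relay worth when there are more?

**Past work.** Non-causal cognitive relaying was introduced in [2]. The two-user Gaussian channel has two DoF for almost all gains [3], and its capacity was studied further in [4], [5].

Without a relay, $K$ single-antenna users have $K/2$ DoF [6]. With $T$ transmit and $N$ receive antennas they have $KTN/(T+N)$ DoF for large $K$ [7], [8]. For the single-antenna $K$-user IFC-CR, the value $2K/3$ was stated in [9]. Wang and Sezgin [10] later proved that the value is $(K+1)/2$ for odd $K\ge3$, and left a gap for even $K$.

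These results assume channel knowledge at the sources. Without it, a single-antenna network has one DoF [11]. Relays that know the channel can restore $K/2$ DoF when their number of antennas grows with $K$ [13]. Zero forcing by an informed transmitter on behalf of an uninformed one appears in [14]. Growth of order $\sqrt K$ has been reported for a different mechanism, antenna switching at the destinations [15].

The closest idea to ours is the generic linear computation broadcast of Yao and Jafar [16]. There a server holds $n$ data symbols, and each of many users knows $N$ linear combinations and wants one more. For $n>N+1$, broadcasting $n/(N+1)$ symbols on a separate noiseless link is optimal. We show that a cognitive relay attains the same count over the air, while the sources are transmitting and without being decoded.

**Contributions.** For the fading model of Section II, in which the relay knows the gains non-causally, we:

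1) determine the sum DoF when the sources know the channel, under condition (2) below;
2) prove that, with single-antenna sources and $M,N\ge2$, exactly $MN$ users can have one DoF each, whether or not the sources know the channel;
3) derive an outer bound for single-antenna sources without channel knowledge and $M\le N$, based on a new entropy inequality for random linear combinations;
4) conclude that in this last setting the sum DoF is $\sqrt{MNK}+O(1)$ for fixed $M,N$, with bounds one DoF apart when $M=N=1$.

All outer bounds hold for arbitrary codes.

**Organization.** Section II defines the model. Section III states the outer bounds, and Section IV gives the schemes and the resulting DoF. Section V concludes. Proofs not given in the text are in the Appendix.

## II. Channel model, notation and definitions

Each of the $K$ sources has $T$ antennas, each destination has $N$, and the relay has $M\ge1$. At time $t\in\{1,\dots,L\}$, destination $j$ receives

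$$Y_j(t)=\sum_{k=1}^K \mathbf H_{jk}(t)X_k(t)+\mathbf H_{jc}(t)X_c(t)+Z_j(t),\tag{1}$$

where the noises are independent standard complex Gaussian vectors. The gains form a matrix $\mathbf H(t)$, which is i.i.d. in time. Its entries are independent, with bounded densities on $\mathbb C$ and finite second moments. Rayleigh fading is an example.

The messages $W=(W_1,\dots,W_K)$ are independent and uniform, with rates $R_k$. The relay input $X_c^L$ is a function of $(W,\mathbf H^L)$, and destination $j$ decodes $W_j$ from $(Y_j^L,\mathbf H^L)$. Every transmitter has average power at most $P$. We consider two kinds of sources:

a) *informed sources:* $X_k^L$ is a function of $(W_k,\mathbf H^L)$;
b) *blind sources:* $X_k^L$ is a function of $W_k$ only.

The sum DoF is $\limsup_{P\to\infty}C_{\rm sum}(P)/\log P$, denoted by $D_{\rm in}$ and $D_{\rm bl}$ in the two cases. Clearly $D_{\rm bl}\le D_{\rm in}$. We say that *every user has one DoF* if, for every $\epsilon>0$, the rates $R_k=(1-\epsilon)\log P$ are jointly achievable for all large $P$. Logarithms are in base 2.

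Throughout,
$$n=KT+M,\qquad q=T+N.$$
The vector $z=(X_1,\dots,X_K,X_c)\in\mathbb C^n$ collects all inputs. The $q\times n$ matrix $\Pi_j$ maps $z$ to the pair formed by $X_j$ and the noiseless output of destination $j$.

## III. Outer bounds for the K-user IFC-CR

We first give a bound valid for both kinds of sources, and then a bound for blind sources that is much smaller for large $K$.

### A. Outer bound for informed sources

**Theorem III.1.** *Suppose that*

$$M\le KN,\quad\text{and either } q \text{ divides } n \text{ or } Kq(n-q)\ge n^2-1.\tag{2}$$

*Then*
$$D_{\rm in}\le \frac{N(KT+M)}{T+N}.$$

*Proof:* Destination $j$ decodes $W_j$ and so learns $X_j$. The $q$-dimensional signal $\Pi_jz$ therefore carries at most $N$ DoF. Under (2), a Brascamp–Lieb inequality bounds the entropy of $z$ by $n/(Kq)$ times the sum of the entropies of the $\Pi_jz$. The details are in Appendix A. ∎

**Remark 1:** *For fixed $T,N,M$, condition (2) holds for all large $K$, because $Kq(n-q)/n^2\to q/T>1$. The proof treats all inputs jointly. It never has to bound the dependence between the relay signal and the interference, which is the term that remains in multi-letter form in [1, Th. III.2].*

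### B. Outer bound for blind sources

**Theorem III.2.** *If $T=1$ and $M\le N$, then*
$$D_{\rm bl}\,(D_{\rm bl}-N)\le MNK.$$

*Proof:* We use $M$ receive antennas to eliminate the relay input from all the other outputs. What remains are random linear combinations of the source inputs. Whatever these leave unknown about the messages must be supplied by the $M$ reference antennas. Lemma B.2 limits what such combinations reveal about individual messages, and a telescoping sum gives the bound. The details are in Appendix B. ∎

**Remark 2:** *The same proof with $M=0$ gives $D_{\rm bl}\le N$. Any growth of $D_{\rm bl}$ with $K$ is thus due to the relay.*

## IV. Achieving the outer bounds

Our schemes code over groups of channel uses whose states are suitably related, as in ergodic interference alignment [17].

### A. Informed sources

**Theorem IV.1.** *If $M\le KN$, then $D_{\rm in}\ge N(KT+M)/(T+N)$. Equality holds under (2).*

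*Proof:* Achievability combines the alignment of [8], [17] with relay neutralization as in [10], and is shown in Appendix D. The converse is Th. III.1. ∎

**Corollary IV.2.** *If $T=N=1$, then $D_{\rm in}=K$ for $K\le M+1$, and $D_{\rm in}=(K+M)/2$ for $K\ge M+2$.*

*Proof:* Let $K\le M+1$. The relay can cancel each source at the $K-1$ unintended destinations, and the intended gain remains nonzero almost surely. Lemma C.1 with $\tau=1$ gives $K$ DoF, which is the number of receive antennas.

If $K=M+2$, then $q=2$ divides $n$. If $K\ge M+3$, then $Kq(n-q)-n^2+1=(K-2)^2-M^2-3\ge0$. In both cases (2) holds. ∎

For $M=1$ this closes the gap in [10]. It agrees with the value in [9] only at $K=3$.

### B. The product law

Zero forcing within one channel use has $K(K-1)$ equations and $K(M+N-1)$ unknowns, which suggests a limit of $M+N$ users. Coding across channel uses reaches $MN$ users.

**Theorem IV.3.** *If $T=1$ and $K\le MN$, then every user can have one DoF with blind sources. If also $M\le KN$, then $D_{\rm bl}\ge N(K+M)/(N+1)$. If (2) holds as well, then $D_{\rm bl}=D_{\rm in}=N(K+M)/(N+1)$.*

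*Proof:* We describe the scheme here and give the full proof in Appendix E.

We group $q=N+1$ channel uses whose maps $(\Pi_1,\dots,\Pi_K)$ agree up to changes of basis. That is, in use $i$ of the group,
$$\Pi_{j,i}=S_{j,i}\,Q_j\,\Gamma_i^{-1},\qquad j=1,\dots,K,$$
where $S_{j,i}$ and $\Gamma_i$ are invertible and $Q_j$ does not depend on $i$. The sources send a fresh symbol in every channel use. The relay chooses its inputs so that

$$\sum_{i=1}^{q}\Gamma_i^{-1}z_i=0.\tag{3}$$

This is a system of $K+M$ equations in $(N+1)M$ relay symbols. The changes of basis move the relay's directions from one use to the next, and the system is solvable when $K\le MN$.

Let $x_{j,i}$ and $y_{j,i}$ be the input and noiseless output of user $j$ in use $i$. Multiplying (3) by $Q_j$ gives

$$\sum_{i=1}^{q}S_{j,i}^{-1}\begin{bmatrix}x_{j,i}\\ y_{j,i}\end{bmatrix}=0.\tag{4}$$

These are $N+1$ equations whose only unknowns are the $N+1$ symbols that destination $j$ wants. ∎

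**Corollary IV.4.** *Let $T=1$ and $M,N\ge2$. With either blind or informed sources, every user can have one DoF if and only if $K\le MN$.*

*Proof:* Sufficiency is Th. IV.3. If $K>MN$, then $Kq>Nn\ge2n$ and $n>Mq\ge2q$. Hence $Kq(n-q)>n^2$, so (2) holds and $D_{\rm in}\le Nn/q<K$. ∎

### C. Blind sources and many users

Repeating each source symbol $\rho$ times multiplies the effective numbers of relay and destination antennas by $\rho$. When $M\le N$, the product law then serves $\rho^2MN$ users with $1/\rho$ DoF each.

**Theorem IV.5.** *If $T=1$ and $M\le N$, then for every $K$*

$$D_{\rm bl}(D_{\rm bl}-N)\le MNK\le D_{\rm bl}(D_{\rm bl}+MN).\tag{5}$$

*In particular $\sqrt{MNK}-MN/2\le D_{\rm bl}\le\sqrt{MNK}+N$. If $M=N=1$, then*
$$\left|D_{\rm bl}-\sqrt{K+1/4}\right|\le 1/2.$$

*Proof:* The first inequality in (5) is Th. III.2, and the second is proved in Appendix F. The other statements follow by solving the quadratics. ∎

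**Remark 3:** *In a single-antenna network with $K\ge3$, the relay adds half a DoF when the sources are informed. When they are blind, it multiplies the DoF by about $\sqrt K$, although its own signal carries at most one DoF.*

## V. Conclusions

We showed that the simultaneous cancellation of [1] extends to many users in the fading IFC-CR, provided the relay knows the gains non-causally. For single-antenna sources and $M,N\ge2$, the number of users that can each keep one DoF is the product $MN$. We also found the exact sum DoF with informed sources under (2). With blind single-antenna sources and $M\le N$, we found it up to a gap independent of $K$.

Three questions remain. We have not closed the gap in (5), nor determined $D_{\rm in}$ in general when (2) fails. For blind single-antenna sources and fixed $M>N$, removing relay antennas and adding destination antennas in (5) gives $D_{\rm bl}=\Theta(\sqrt K)$, but not the leading constant. Finally, our schemes use very long blocks and future gains, and we do not determine the DoF with a causally informed relay.

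## Appendix

In the converse proofs we take $L$ large enough that Fano's inequality gives $H(W_j|Y_j^L,\mathbf H^L)\le L$. Constants in $O(\cdot)$ do not depend on $P$, $L$ or the code.

### A. Proof of Theorem III.1

The matrices $\Pi_j$ have some fixed rows. A random change of basis removes this special structure.

**Lemma A.1.** *Let $\mathbf H$ have a density. Let $\Gamma\in\mathbb C^{n\times n}$ and $S_1,\dots,S_K\in\mathbb C^{q\times q}$ be independent standard Gaussian matrices, independent of $\mathbf H$. Put $Q_j=S_j^{-1}\Pi_j\Gamma$, and let $\Gamma_c$ be the last $M$ rows of $\Gamma$. Then $(Q,S,\Gamma_c)$ has a density, and $(\mathbf H,\Gamma)$ is a rational function of it.*

*Proof:* Stacking the first $T$ rows of each $S_jQ_j$ above $\Gamma_c$ recovers $\Gamma$, and then $\Pi_j=S_jQ_j\Gamma^{-1}$.

Conversely, take any $(Q,S,\Gamma_c)$ for which the $S_j$ and this stacked matrix $\Gamma$ are invertible. The first $T$ rows of $S_jQ_j\Gamma^{-1}$ select $X_j$, and its other rows define a channel. Thus $(\mathbf H,\Gamma,S)\mapsto(Q,S,\Gamma_c)$ is a diffeomorphism between open sets of full measure. ∎

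The next lemma is a dimension count of the kind used for general quiver representations [20].

**Lemma A.2.** *Assume (2) and let $c=n/(Kq)$. Almost surely, every $\Pi_j$ is surjective and every real subspace $\mathcal V\subseteq\mathbb C^n$ satisfies*

$$\dim\mathcal V\le c\sum_j\dim\Pi_j\mathcal V.\tag{6}$$

*Proof:* The claim is invariant under changes of basis, so by Lemma A.1 it suffices to prove it for almost every $(Q_1,\dots,Q_K)$. Condition (2) implies $q\le n$, which gives surjectivity.

First let $\mathcal V$ be a complex subspace of dimension $v$, with $0<v<n$, and let $s_j=\dim Q_j\mathcal V$. If $q$ divides $n$, then $n/q\le K$ and any $n/q$ of the $Q_j$ are jointly injective. Averaging over these subsets gives (6).

Now assume $Kq(n-q)\ge n^2-1$. For fixed $\mathcal V$, prescribing the ranks $s_j$ is a condition of codimension $\sum_j(v-s_j)(q-s_j)$ on $Q$. The Grassmannian of $v$-dimensional subspaces has dimension $v(n-v)$. Hence, outside a null set of $Q$, every subspace satisfies

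$$\sum_j(v-s_j)(q-s_j)\le v(n-v).\tag{7}$$

Put $s_0=vq/n$. If (6) fails, then $Ks_0-\sum_js_j\ge1/n$ by integrality. Bounding the convex function $s\mapsto(v-s)(q-s)$ below by its tangent at $s_0$ gives

$$\begin{aligned}\sum_j(v-s_j)(q-s_j)&\ge\frac{Kq(n-q)\,v(n-v)}{n^2}+\frac{v(n-q)+q(n-v)}{n^2}\\&\ge v(n-v)+\frac{(v-q)^2+q(n-q)}{n^2}.\end{aligned}$$

This contradicts (7).

Finally, $\kappa(\mathcal V)=c\sum_j\dim_{\mathbb R}\Pi_j\mathcal V-\dim_{\mathbb R}\mathcal V$ is submodular on real subspaces, and $\kappa(i\mathcal V)=\kappa(\mathcal V)$. Thus $2\kappa(\mathcal V)\ge\kappa(\mathcal V+i\mathcal V)+\kappa(\mathcal V\cap i\mathcal V)\ge0$, since the last two subspaces are complex. ∎

We use the entropic Brascamp–Lieb theorem [18], [19]. It states that if the $\Pi_j$ are surjective and (6) holds, with equality for the whole space, then there is a finite $C$ such that

$$h(\zeta)\le c\sum_jh(\Pi_j\zeta)+C\tag{8}$$

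for every random vector $\zeta$ with finite entropy and second moment. The best $C$ is a supremum over Gaussian $\zeta$, and so is measurable in $\mathbf H$.

Fix $\delta>0$. Choose a compact set of channel matrices, of probability at least $1-\delta$, on which (8) holds with a common $C$. Call $t$ *good* if $\mathbf H(t)$ lies in this set. Let $\tilde z(t)=z(t)+Z_0(t)$, with $Z_0$ an independent standard Gaussian noise. Let $A$ and $A'$ collect $\tilde z(t)$ at the good times and at the other times, and let $A_j$ collect $\Pi_j(t)\tilde z(t)$ at the good times.

The outputs differ from $\mathbf H(t)\tilde z(t)$ by noise whose power does not depend on $P$. So, given $(A,A',\mathbf H^L)$, they carry $O(L)$ bits about $W$. The power constraint and Jensen's inequality give $I(W;A'|\mathbf H^L)\le\delta nL\log P+O(L)$. Since $A$ and $A'$ are independent given $(W,\mathbf H^L)$,

$$\begin{aligned}L\sum_kR_k&\le h(A|\mathbf H^L)+\delta nL\log P+O(L)\\&\le c\sum_jh(A_j|\mathbf H^L)+\delta nL\log P+O(L).\end{aligned}$$

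For the second line, expand $h(A|\mathbf H^L)$ by the chain rule, apply (8) to each conditional law, and reduce the conditioning to the past of $A_j$.

At good times, $A_j$ differs from $(X_j,Y_j)$ by noise of bounded covariance. Therefore $h(A_j|Y_j^L,W_j,\mathbf H^L)\le O(L)$, and

$$h(A_j|\mathbf H^L)\le I(W;Y_j^L|\mathbf H^L)+H(W_j|Y_j^L,\mathbf H^L)+O(L)\le NL\log P+O(L).$$

Hence $D_{\rm in}\le cKN+\delta n$. Letting $\delta\to0$ completes the proof. ∎

### B. Proof of Theorem III.2

We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to $O(L\log\log P)$. Floors act separately on real and imaginary parts.

*1) Quantization.* Let $m=\lceil\frac12\log P\rceil$. Write $\lfloor X_k(t)\rfloor=2^mE_k(t)+\bar X_k(t)$, where $E_k(t)$ is a Gaussian integer and both parts of $\bar X_k(t)$ lie in $\{0,\dots,2^m-1\}$. The overflow $E_k^L$ has bounded average power, so its entropy is $O(L)$.

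For a *level vector* $\ell\in\{0,\dots,m\}^L$, define
$$|\ell|=2\sum_t\ell_t,\qquad \bar X_k^{[\ell]}=\big(\lfloor\bar X_k(t)/2^{\ell_t}\rfloor\big)_{t\le L}.$$
Let the random variable $\iota_k(\ell)$ be minus the logarithm of the probability of the realized value of $\bar X_k^{[\ell]}$. For a set $\mathcal S$ of users and an integer $a\ge0$, put

$$F_{\mathcal S}(a)=\mathbb E\min_\ell\Big\{\sum_{k\in\mathcal S}\iota_k(\ell)+a|\ell|\Big\}.$$

This function is concave in $a$. The choices $\ell\equiv m$ and $\ell\equiv0$ give

$$0\le F_{\mathcal S}(a)\le\min\Big\{2amL,\ L\sum_{k\in\mathcal S}R_k\Big\}.\tag{9}$$

Let $\Theta$ be a random variable with at most $J$ values, and let $\Lambda$ be a level vector determined by $\Theta$. Then

$$H(\bar X_k^{[\Lambda]}|\Theta)\le\mathbb E\,\iota_k(\Lambda)\le H(\bar X_k^{[\Lambda]}|\Theta)+\log J.\tag{10}$$

The first inequality is Gibbs' inequality. The second holds because the realized value of $(\Theta,\bar X_k^{[\Lambda]})$ has probability at most $2^{-\iota_k(\Lambda)}$.

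*2) Two lemmas.* The first lemma shows that $F_{\mathcal S}(a)$ is the entropy of $a$ random combinations. Its lower bound uses the collision estimate of the aligned image method [11], [12]. Its form parallels the rank formula for a union of matroids.

**Lemma B.1.** *Let $\mathcal G$ be independent of $W$ and determine row vectors $g_i(t)\in\mathbb C^K$, for $i\le a$ and $t\le L$, with $\mathbb E\log(1+\|g_i(t)\|)=O(1)$. Suppose that, conditionally on some function of $\mathcal G$, all their entries are independent with uniformly bounded densities. Let $V=(\lfloor g_i(t)\bar X(t)\rfloor)_{i,t}$. Then*
$$H(V|\mathcal G,W_{\mathcal S^c})\approx F_{\mathcal S}(a).$$

*Proof:* Fix $W_{\mathcal S^c}$, which only adds known offsets inside the floors.

For the upper bound, let $\Lambda$ be the minimizer in $F_{\mathcal S}(a)$. By (10), the pair $(\Lambda,\bar X_{\mathcal S}^{[\Lambda]})$ has entropy at most $L\log(m+1)+\sum_{k\in\mathcal S}\mathbb E\,\iota_k(\Lambda)$. Given this pair and $\mathcal G$, entry $(i,t)$ of $V$ takes $O((1+\|g_i(t)\|)^24^{\Lambda_t})$ values. This adds at most $a\,\mathbb E|\Lambda|+O(L)$ bits.

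For the lower bound, let $p$ be the law of $\bar X_{\mathcal S}^L$. Jensen's inequality gives

$$H(V|\mathcal G)\ge-\sum_xp(x)\log\sum_{x'}p(x')\Pr[V(x')=V(x)].\tag{11}$$

For given $x,x'$, let $\ell_t\ge0$ be the least integer such that all real coordinates of $x(t)-x'(t)$ have absolute value less than $2^{\ell_t}$. If $\ell_t\ge1$, a collision in entry $(i,t)$ confines one coefficient of $g_i(t)$ to a disc of radius $O(2^{-\ell_t})$. Hence $\Pr[V(x')=V(x)]\le2^{O(L)-a|\ell|}$.

Let $p_\ell(x)$ be the probability of the cell $x^{[\ell]}$. Let $p_\ell^+(x)$ be the total probability of the cells that differ from it by at most one in each real coordinate. There are at most $9^{KL}$ such cells, and $x'$ lies in one of them. The inner sum in (11) is therefore at most

$$2^{O(L)}\Big(\max_\ell p_\ell(x)2^{-a|\ell|}\Big)\sum_\ell\frac{p_\ell^+(x)}{p_\ell(x)}.$$

Because the sources are independent, minus the logarithm of the maximum has mean $F_{\mathcal S}(a)$. The last sum has mean at most $(m+1)^L9^{KL}$. A second use of Jensen's inequality completes the proof. ∎

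Applying Lemma B.1 to Gaussian rows, and using that conditioning reduces entropy, gives for $a'\ge a$

$$F_{\mathcal S}(a')-F_{\mathcal S}(a)\gtrsim F_{\mathcal S\setminus j}(a')-F_{\mathcal S\setminus j}(a).\tag{12}$$

The second lemma is the main step. Its left side is the total information that $a$ combinations reveal about the individual messages.

**Lemma B.2.** *For every $\mathcal S$ and $a$,*

$$\sum_{j\in\mathcal S}\big[F_{\mathcal S}(a)-F_{\mathcal S\setminus j}(a)\big]\lesssim F_{\mathcal S}(a)-a\big[F_{\mathcal S}(a+1)-F_{\mathcal S}(a)\big].$$

*Proof:* Adding users with constant inputs changes neither side, so assume $s=|\mathcal S|\ge a+1$. Let $\Lambda^j$ be the minimizer in $F_{\mathcal S\setminus j}(a)$. Let $\Theta=(\Lambda^j)_{j\in\mathcal S}$, which takes at most $(m+1)^{sL}$ values.

For level vectors determined by $\Theta$, put $r_k(\Lambda)=H(\bar X_k^{[\Lambda]}|\Theta)$ and $r=\sum_{k\in\mathcal S}r_k$. With $\wedge$ and $\vee$ denoting coordinatewise minimum and maximum,

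$$r_k(\Lambda\wedge\Lambda')+r_k(\Lambda\vee\Lambda')\le r_k(\Lambda)+r_k(\Lambda'),\tag{13}$$
$$r_k(\Lambda)\le r_k(\Lambda')+\mathbb E|(\Lambda'-\Lambda)^+|.\tag{14}$$

Inequality (13) is submodularity of entropy. Inequality (14) counts the missing binary digits, and uses that each source has one antenna.

Sort the $\Lambda^j$ coordinatewise into $\Lambda^{(1)}\le\dots\le\Lambda^{(s)}$. Sorting can be done by repeatedly replacing a pair with its minimum and maximum, so (13) gives $\sum_jr(\Lambda^j)\ge\sum_ir(\Lambda^{(i)})$. Applying (14) to each user with $\Lambda'=\Lambda^{(a+1)}$ gives

$$\sum_jr_j(\Lambda^j)\le r(\Lambda^{(a+1)})+a\,\mathbb E|\Lambda^{(a+1)}|-\sum_{i\le a}\mathbb E|\Lambda^{(i)}|.$$

Using (10) in the first and last steps,

$$\begin{aligned}\sum_jF_{\mathcal S\setminus j}(a)&\ge\sum_j\big[r(\Lambda^j)-r_j(\Lambda^j)+a\,\mathbb E|\Lambda^j|\big]\\&\ge\sum_{i\le a}\big[r(\Lambda^{(i)})+(a+1)\mathbb E|\Lambda^{(i)}|\big]+\sum_{i>a+1}\big[r(\Lambda^{(i)})+a\,\mathbb E|\Lambda^{(i)}|\big]\\&\gtrsim aF_{\mathcal S}(a+1)+(s-a-1)F_{\mathcal S}(a).\end{aligned}$$

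Rearranging proves the lemma. ∎

*3) Eliminating the relay.* Fix an order $j_1,\dots,j_K$ of the users, and list the $KN$ receive antennas in that order. Write the noiseless output of the first $M$ antennas as $G_0X+B_0X_c$, where $X=(X_1,\dots,X_K)$. Let $U$ be the sequence of its floors. Then $H(U|\mathbf H^L)\lesssim ML\log P$.

The matrix $B_0$ is almost surely invertible, and $\mathbb E\log(1+\|B_0^{-1}\|)<\infty$. Indeed, $\log|\det B_0|$ is integrable by induction on $M$, since the determinant is affine in a corner entry of bounded density, with the complementary minor as slope.

Any other antenna has noiseless output
$$\alpha X+\beta X_c=gX+\beta B_0^{-1}(G_0X+B_0X_c),\qquad g=\alpha-\beta B_0^{-1}G_0.$$
Conditionally on $G_0$ and all the relay gains, these rows $g$ satisfy the hypotheses of Lemma B.1. Let $V_{[a]}$ denote the first $a$ sequences $\lfloor g\bar X\rfloor$, and put
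$$a_b=N(b+1)-M.$$

The variables $U$, $V_{[a_b]}$, $\mathbf H^L$ and the overflows determine the noiseless output of destination $j_{b+1}$ up to rounding errors. These errors are bounded by a function of $\mathbf H(t)$ with finite logarithmic moment. Given these variables, the noisy output therefore carries only $O(L)$ bits about $W$. By Fano's inequality,
$$H(W_{j_{b+1}}|U,V_{[a_b]},\mathbf H^L)\lesssim0.$$

Let $\mathcal S_b=\{j_{b+1},\dots,j_K\}$. The chain rule and Lemma B.1 give

$$\begin{aligned}ML\log P&\gtrsim\sum_{b=0}^{K-1}I(U;W_{j_{b+1}}|V_{[a_b]},W_{\mathcal S_b^c},\mathbf H^L)\\&\gtrsim\sum_{b=0}^{K-1}H(W_{j_{b+1}}|V_{[a_b]},W_{\mathcal S_b^c},\mathbf H^L)\\&\gtrsim\sum_{b=0}^{K-1}\big[LR_{j_{b+1}}-F_{\mathcal S_b}(a_b)+F_{\mathcal S_{b+1}}(a_b)\big].\end{aligned}\tag{15}$$

*4) Summation.* Take codes with $P\to\infty$ and $\sum_kR_k/\log P\to D=D_{\rm bl}$. By (9), along a subsequence the average of $F_{\mathcal S}(a)/(L\log P)$ over sets of size $s$ converges to a limit $f(s,a)$, for all $s\le K$ and $a\le a_K$. Define
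$$d=D/K,\qquad\theta=1-M/N,\qquad\varphi_b=f(K-b,a_b),\qquad u_b=\varphi_b-f(K-b-1,a_b).$$
Note that $a_b=N(b+\theta)$. Averaging (15) over all orders gives

$$\sum_{b=0}^{K-1}(d-u_b)\le M.\tag{16}$$

Lemma B.2 and concavity, followed by (12), give

$$\begin{aligned}(K-b)u_b&\le\varphi_b-(b+\theta)\big[f(K-b,a_{b+1})-f(K-b,a_b)\big]\\&\le\varphi_b-(b+\theta)(\varphi_{b+1}-\varphi_b+u_b).\end{aligned}$$

In terms of $e_b=(K-b)d-\varphi_b$, this reads
$$(K+\theta)(d-u_b)\ge(b+\theta+1)e_b-(b+\theta)e_{b+1}.$$
Summing over $b$, and using (16) and $e_K=0$,

$$(K+\theta)M\ge(1+\theta)e_0+2\sum_{b=1}^{K}e_b.\tag{17}$$

We may assume $D>N$. Let $x=(D-N\theta)/(N+d)$, which lies in $[0,K]$. By (9), $e_b\ge(N+d)(x-b)^+$. Also $2\sum_{b\ge1}(x-b)^+\ge x(x-1)$, because the left side linearly interpolates the convex right side at the integers. Hence (17) gives
$$(K+\theta)M\ge(N+d)\,x(x+\theta)=(K+\theta)\,xd.$$
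Thus $M(N+d)\ge d(D-N+M)$, which is $MNK\ge D(D-N)$. ∎

### C. Grouping channel uses

The following lemma is the matching argument of [17] in the form that we need. It holds for any law of the i.i.d. states.

**Lemma C.1.** *Let $\mathbf H_1,\dots,\mathbf H_\tau$ be jointly distributed, each with the law of $\mathbf H(t)$. For inputs $(z_1,\dots,z_\tau)$, let $x_k$ collect the inputs of source $k$ and $y_k$ the noiseless outputs of destination $k$. Suppose that almost surely there is a $\nu$-dimensional subspace $\mathcal V\subseteq\mathbb C^{\tau n}$ such that:*

*(a) the projection of $\mathcal V$ on $(x_1,\dots,x_K)$ is the product of its projections on the $x_k$;*

*(b) on $\mathcal V$, $y_k$ determines $x_k$ for every $k$;*

*(c) $(y_1,\dots,y_K)$ is injective on $\mathcal V$.*

*Then $D_{\rm in}\ge\nu/\tau$. If the projection in (a) is surjective, then $D_{\rm bl}\ge\nu/\tau$, and every user can have one DoF with blind sources.*

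*Proof:* By (a), the spaces of functionals on $\mathcal V$ spanned by $x_1,\dots,x_K$ are linearly independent. By (c), their bases extend to a basis of the dual of $\mathcal V$ using coordinates of the $y_k$. With (b), this gives coordinates $(\sigma_1,\dots,\sigma_K)$ on $\mathcal V$ such that $x_k$ is linear in $\sigma_k$, the relay input is linear in $(\sigma_1,\dots,\sigma_K)$, and $\sigma_k$ is linear in $y_k$. We call this a linear scheme. In the surjective case, we take $\sigma_k$ to consist of $x_k$ followed by further symbols that only the relay uses.

Fix $\epsilon>0$. For large enough $C$, with probability at least $1-\epsilon$ the tuple has norm at most $C$ and admits a linear scheme whose matrices have norm at most $C$. Call such tuples good. They form a compact set.

For given $P$, partition the channel matrices of norm at most $C$ into finitely many cells of diameter at most $P^{-1/2}$. For each $\tau$-tuple $\gamma$ of cells, let $p_\gamma$ be the probability of a good tuple in $\gamma$. If $p_\gamma>0$, fix one such tuple and its scheme.

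In a frame of $J$ channel uses, form $\lfloor(1-\epsilon)p_\gamma J/\tau\rfloor$ disjoint groups with cell pattern $\gamma$, for every $\gamma$. Every $\mathbf H_i$ has the correct marginal, so each cell is needed at most $1-\epsilon$ times its expected number of occurrences. The grouping thus succeeds with probability tending to one as $J\to\infty$.

Apply the fixed schemes to these groups. Use independent symbols, uniform on a disc of radius $\eta\sqrt P$, where $\eta>0$ does not depend on $P$ and is small enough to meet all power constraints for every symbol value. Blind sources send a symbol in every channel use, and ungrouped uses are ignored.

The channel mismatch is $O(P^{-1/2})$ and the inputs are $O(\sqrt P)$, so each grouped symbol is recovered with mean square error $O(1)$. Each therefore contributes at least $\log P-O(1)$ to the mutual information between its user's symbols and that user's output, given the channel. Frames are i.i.d., so independent random codes across frames achieve these mutual informations. Let $J\to\infty$, then $P\to\infty$, then $\epsilon\to0$. ∎

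### D. Proof of Theorem IV.1

Take $\tau=q$ channel states with independent direct matrices $\mathbf H_{jj,i}$ and with all other gains in common. Choose $\psi_1,\dots,\psi_q\in\mathbb C^T$ such that any $T$ of them are linearly independent, and put
$$\mathcal V=\Big\{(z_1,\dots,z_q):\sum_i\psi_i\otimes z_i=0\Big\}.$$
This space has dimension $(q-T)n=Nn$. The constraint acts separately on each antenna, so (a) holds.

For (b), let $A_i$ be the $q\times T$ matrix obtained by stacking $I_T$ above $\mathbf H_{jj,i}$. The interference and the relay signal vanish from $\sum_i\psi_i\otimes y_{j,i}$, and $\sum_i\psi_i\otimes x_{j,i}=0$. Destination $j$ therefore knows $\sum_i\psi_i\otimes A_ix_{j,i}$. It suffices to show that the square matrix $[\psi_1\otimes A_1,\dots,\psi_q\otimes A_q]$ is almost surely invertible.

For unrestricted $A_i$, it is invertible when the columns of $A_i$ are the unit vectors with indices $i+1,\dots,i+T$ modulo $q$, since each unit vector then occurs with $T$ different $\psi_i$. Perturb this example so that the top blocks of the $A_i$ are invertible, and normalize those blocks to $I_T$. This shows that the determinant is a nonzero polynomial in the $\mathbf H_{jj,i}$, which proves (b).

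Finally, since $M\le KN$, the stacked relay matrix has full column rank almost surely. Together with (b), this gives (c). Lemma C.1 yields $D_{\rm in}\ge Nn/q$. ∎

### E. Proof of Theorem IV.3

The construction uses only that $\mathbf H$ has a density. Let $(Q,S,\Gamma_c)$ be as in Lemma A.1. Draw $Q$ once, and then draw $q$ conditionally independent copies of $(S,\Gamma_c)$ given $Q$. Write $S_{j,i}$ for the matrices of copy $i$.

Together with $Q$, copy $i$ determines a channel $\mathbf H_i$ with the correct law and a matrix $\Gamma_i$, such that $\Pi_{j,i}=S_{j,i}Q_j\Gamma_i^{-1}$. Moreover, $Q$ and the $q$ copies have a joint density. A matrix with entries rational in these variables therefore has full rank almost surely if it has full rank at one point.

Let $\mathcal V$ be the solution space of (3). It has dimension $(q-1)n=Nn$.

*Condition (a).* The projection on the source inputs is surjective if the last $M$ columns of $\Gamma_1^{-1},\dots,\Gamma_q^{-1}$ together span $\mathbb C^n$. To find one point where this holds, let $S_{j,i}$ be a permutation matrix whose first row is the $i$-th unit vector. Then row $j$ of $\Gamma_i$ is row $i$ of $Q_j$ for $j\le K$, and the last $M$ rows of $\Gamma_i$ are free. These rows are all distinct variables, so $\Gamma_1,\dots,\Gamma_q$ can be chosen arbitrarily. Since $K\le MN$ is equivalent to $qM\ge n$, we can choose permutation matrices for which the $qM$ columns include every unit vector.

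*Condition (b).* The first columns of $S_{j,1}^{-1},\dots,S_{j,q}^{-1}$ are linearly independent for some choice of the $S_{j,i}$, and hence almost surely. Equation (4) then determines $x_{j,1},\dots,x_{j,q}$ from the outputs of destination $j$.

*Condition (c).* If $M\le KN$, it follows from (b) as in Appendix D, and Lemma C.1 gives $D_{\rm bl}\ge Nn/q$. Under (2), this meets Th. III.1. For any $M$, we may instead replace $\mathcal V$ by a subspace that projects bijectively onto the source inputs. Then (c) follows from (b) alone, and every user has one DoF. ∎

### F. Proof of Theorem IV.5

Fix an integer $\rho\ge1$, and activate $K'=\min\{K,\rho^2MN\}$ users. Each active source repeats every symbol $\rho$ times. This gives an IFC-CR with i.i.d. states, single-antenna sources, $\rho M$ relay antennas and $\rho N$ antennas per destination.

Its channel matrix need not have a density, because the relay matrix $B_j$ of destination $j$ is block diagonal. Multiply the rows of destination $j$ by an independent square Gaussian matrix $A_j$. Since $M\le N$, $B_j$ has full column rank almost surely, so $A_jB_j$ has a density. Given $(A_j,B_j)$, the transformed source gains also have a density. The whole transformed channel thus has a density, and the construction of Appendix E applies to it.

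For each state in the resulting tuple, draw the original channel and the matrices $A_j$ from their conditional law given that state. This gives a tuple of original channels with the correct marginals. Conditions (a)–(c) are unaffected by invertible transformations at the destinations, so Lemma C.1 applies to this tuple. Hence

$$D_{\rm bl}\ge\min\{K/\rho,\ \rho MN\}.$$

Let $x>0$ solve $x(x+1)=K/(MN)$, and take $\rho=\lceil x\rceil$. Both terms in the minimum are at least $xMN$. Therefore $D_{\rm bl}(D_{\rm bl}+MN)\ge(MN)^2x(x+1)=MNK$. ∎
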